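# On the estimation of spread rate for a population with an Allee effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the spread rate of an integrodifference model from $n$ dispersal distances. The growth function is known, smooth and increasing, and is monostable or bistable, but the rate need not be linearly determined. The estimator is the spread rate of the model with the empirical kernel. In the bistable case (strong Allee effect) it is asymptotically normal and efficient for every dispersal density, with no condition on the tails. In the monostable case we consider densities with a third moment whose linear speed is attained at an interior point. There the estimator is asymptotically normal at rate $n^{-1/2}$ if and only if the moment generating function is finite at twice the smaller root of the dispersion relation. We also show that finite upper confidence bounds valid for all kernels exist only in the bistable case, and we find the exact sample size they require.

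*MSC:* primary 62G05; secondary 62G20, 92D25

*Keywords:* Allee effect; Pushed wave; Influence function; Stable distribution; Bootstrap

## 1. Introduction and results

The speed of an invasion has to be predicted from finitely many observed dispersal distances. Clark, Horváth and Lewis (2001) showed how to do this without fitting a parametric kernel. Their method rests on an explicit formula for the spread rate, valid when per capita growth is largest at low density. If sparse populations grow poorly, for instance because mates are hard to find, the formula can fail, and in general nothing explicit replaces it. We show that the spread rate can still be estimated under such an Allee effect, and we determine what must be assumed about the tail of the kernel.

The density of the population in generation $s$ satisfies

$$u_{s+1}=Q_Fu_s,\qquad Q_Fu(x)=\int_{-\infty}^\infty g(u(x-y))\,dF(y),\tag{1.1}$$

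where $F$ is the distribution function of the displacement $X$. Throughout, the growth function $g$ is known and

$$g\in C^2[0,1],\quad g(0)=0,\quad g(1)=1,\quad g'>0\text{ on }(0,1),\quad g'(1)<1.$$

We put $R_0=g'(0)$ and assume that $g$ is of one of two types.

- *Monostable:* $R_0>1$ and $g(u)>u$ on $(0,1)$. This includes weak Allee effects. We set $\theta_0=0$.
- *Bistable:* $R_0<1$, and for some $0<\theta_0<1$ we have $g(u)<u$ on $(0,\theta_0)$ and $g(u)>u$ on $(\theta_0,1)$. This is the strong Allee effect.

Take $\theta_0<\theta<1$, start from $u_0(x)=\theta I\{x<0\}$, and let $x_s=\sup\{x:u_s(x)\ge\theta\}$. Since $Q_F$ preserves order, $x_s$ is superadditive. Hence the spread rate

$$c(F)=\lim_{s\to\infty}x_s/s=\sup_{s\ge1} x_s/s\in(-\infty,\infty]$$

exists for every $F$. It does not depend on $\theta$, because $u_s(-\infty)\to1$.

In the monostable case let $M(t)=Ee^{tX}$, $t_0=\sup\{t:M(t)<\infty\}$ and

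$$Z(t)=\frac1t\log(R_0M(t)),\qquad c_0(F)=\inf_{t>0}Z(t).$$

Weinberger (1982) proved that, if $t_0>0$, then

$$c_0(F)\le c(F)<\infty,\tag{1.2}$$

with equality on the left when $g(u)\le R_0u$. The invasion is called *pulled* if $c(F)=c_0(F)$ and *pushed* otherwise.

Let $X_1,\dots,X_n$ be independent copies of $X$ with empirical distribution function $F_n$. Clark et al. (2001) studied $c_0(F_n)$. They proved that it is asymptotically normal if $Z$ has a nondegenerate minimum at a point $\tau<t_0/2$. This estimator is inconsistent for a pushed invasion and does not apply to a bistable one. We use instead

$$\hat c_n=c(F_n),$$

which is obtained by running (1.1) with the empirical kernel. It coincides with their estimator when $g(u)\le R_0u$.

**Condition A.** $F$ has a density $f$. If $g$ is monostable, then in addition $E|X|^3<\infty$ and $Z$ attains its infimum at a point $0<\tau<t_0$.

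No smoothness, boundedness, symmetry or positivity of $f$ is required. In the monostable case we let $\lambda$ be the smallest positive root of the dispersion relation

$$R_0M(\lambda)=e^{\lambda c(F)}.$$

Thus $\lambda=\tau$ for a pulled invasion and $\lambda<\tau$ for a pushed one. For distribution functions $H$ and $F$ put

$$d_\mu(H,F)=\int_{-\infty}^\infty|H(y)-F(y)|\max(1,e^{\mu y})\,dy.$$

Our main result is that the spread rate is a differentiable function of the kernel. The perturbed kernel $H$ is arbitrary, and in particular may be discrete.

**Theorem 1.1.** *If Condition A holds, then there is a continuous, strictly increasing function $\phi$, bounded from below, with $E\phi(X)=0$ and the following properties.*

(i) *If $g$ is bistable, then $\phi$ is bounded and, as $\sup|H-F|\to0$,*

$$c(H)-c(F)=\int\phi\,dH+o(\sup|H-F|).\tag{1.3}$$

(ii) *If $g$ is monostable, then*

$$\lim_{y\to\infty}e^{-\lambda y}\phi(y)=\kappa\in(0,\infty),\tag{1.4}$$

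*and for every $\lambda<\mu<t_0$, as $d_\mu(H,F)\to0$,*

$$c(H)-c(F)=\int\phi\,dH+O(d_\mu^2(H,F)).\tag{1.5}$$

Part (ii) includes kernels on the boundary between pulled and pushed invasions. So one need not know the regime in order to use the next result.

**Theorem 1.2.** *If Condition A holds, then $\hat c_n\to c(F)$ a.s. If, in addition, $g$ is bistable, or $g$ is monostable and*

$$M(2\lambda)<\infty,\tag{1.6}$$

*then*

$$n^{1/2}(\hat c_n-c(F))\xrightarrow{\mathscr D}N(0,\sigma^2),\qquad 0<\sigma^2=E\phi^2(X)<\infty,\tag{1.7}$$

*and $\hat c_n$ is asymptotically efficient in the nonparametric model. If $g$ is monostable and* (1.6) *fails, then $n^{1/2}(\hat c_n-c(F))$ is not bounded in probability.*

Under a strong Allee effect, (1.7) holds even for the Cauchy kernel. For a pushed invasion, the exponent in (1.6) is smaller than $\tau$, and it decreases as the speed increases. If $X$ is unbounded above, $\lambda$ can be made arbitrarily small by changing $g$ with $R_0$ and $F$ fixed (see Lemma 3.2(ii)).

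When (1.6) fails, a stable law can appear. Let $\xi_\alpha$ be the centered stable variable with Lévy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$.

**Theorem 1.3.** *Let $g$ be monostable and let Condition A hold. If $P\{e^{\lambda X}>x\}$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and $nP\{e^{\lambda X}>b_n\}=1$, then*

$$\frac n{\kappa b_n}(\hat c_n-c(F))\xrightarrow{\mathscr D}\xi_\alpha.$$

No other estimator avoids these slower rates.

**Theorem 1.4.** *Let $g$ be monostable and let Condition A hold.*

(i) *If* (1.6) *fails, there are kernels $H_n$, with $dH_n/dF\to1$ uniformly, such that no estimator of the spread rate has error $O_P(n^{-1/2})$ both under $F$ and under $H_n$.*

(ii) *Under the conditions of Theorem* 1.3 *there are truncations $H_n$ of $F$ such that no estimator has error $o_P(b_n/n)$ both under $F$ and under $H_n$.*

To our knowledge, these are the first limit laws for a nonparametric estimator of a pushed or bistable spread rate with general growth. Kot et al. (1996) solved the model with a step function $g$, for which the speed is a quantile of $F$. Coutinho and Fernandez (2004) proved that the bistable speed is continuous in the kernel, which already gives consistency in that case. Sensitivity formulas for linearly determined speeds are given by Neubert and Caswell (2000).

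Computing a change of speed from the adjoint of the linearized wave equation is a classical idea (cf. Mallet-Paret, 1999). The difficulty here is that $F_n$ is atomic. For atomic kernels the waves can be discontinuous and the speed can be mode-locked (cf. Carretero-González et al., 2000). We therefore never use the waves of the empirical model, and construct sub- and supersolutions in the spirit of Fife and McLeod (1977).

Two results for other equations are related to ours. Avery et al. (2023) proved quadratic tangency of pushed and pulled speeds for parabolic systems under spectral hypotheses; Lemma 3.9 is a counterpart for perturbations of the kernel. Birzu et al. (2018) found a transition to non-Gaussian behavior within pushed waves, caused by demographic noise.

We do not treat $R_0=1$ or nonmonotone $g$. When $g(u)\le R_0u$, the results of Clark et al. (2001) need neither monotonicity nor a density. The proofs are in Section 3.

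## 2. Bootstrap and confidence bounds

The function $\phi$ is not explicit unless the invasion is pulled, but it need not be computed. Let $F_n^*$ be the empirical distribution function of $n$ draws with replacement from $\boldsymbol X_n=(X_1,\dots,X_n)$, and put $\hat c_n^*=c(F_n^*)$.

**Theorem 2.1.** *If Condition A holds, and also* (1.6) *in the monostable case, then*

$$\sup_x\left|P\{n^{1/2}(\hat c_n^*-\hat c_n)\le x\mid\boldsymbol X_n\}-P\{n^{1/2}(\hat c_n-c(F))\le x\}\right|\xrightarrow{P}0.$$

Next we ask whether the spread rate can be bounded with no assumption at all on $F$. Define

$$p^*=\max_{0\le u<1}\frac{u-g(u)}{1-g(u)},\qquad p_*=\sup_{0<u<1}\frac{g(u)-u}{g(u)}.$$

Then $p_*>0$ always, while $p^*>0$ for bistable $g$ and $p^*=0$ for monostable $g$.

**Theorem 2.2.** *Let $0<\gamma<1$. A finite statistic $T_n=T_n(X_1,\dots,X_n)$ with*

$$P\{c(F)\le T_n\}\ge1-\gamma\quad\text{for every }F\tag{2.1}$$

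*exists if and only if*

$$(1-p^*)^n\le\gamma.\tag{2.2}$$

*If* (2.2) *holds, one can take $T_n=\max_iX_i$. If it fails, then* (2.1) *is impossible even for densities with bounded support.*

For example, if $g(u)=u^2/(u^2+(1-u)^2)$, then $p^*=3-2\sqrt2$, and a 95% bound exists exactly when $n\ge16$. For monostable $g$ no sample is large enough, as in the theorem of Bahadur and Savage (1956) on the mean.

In the bistable case there are also distribution-free intervals of the right length. Let $\varepsilon_n=(\log(2/\gamma)/(2n))^{1/2}$, and let $I_n$ be the smallest interval containing $\{c(H):\sup|H-F_n|\le\varepsilon_n\}$.

**Theorem 2.3.** *If $g$ is bistable, then $P\{c(F)\in I_n\}\ge1-\gamma$ for every $F$ and $n$. If $\varepsilon_n<\min(p^*,p_*)$, then $I_n\subset[\min_i X_i,\max_i X_i]$. If $F$ has a density, the length of $I_n$ is $O_P(n^{-1/2})$.*

## 3. Proofs

We extend $g$ linearly, with slope $R_0$ on $(-\infty,0]$ and slope $g'(1)$ on $[1,\infty)$. Then $g'$ is Lipschitz and $Q_H$ preserves the order of bounded functions. Put $K=\max g'$ and $H*h(x)=\int h(x-y)\,dH(y)$. We write $M_H$ and $Z_H$ for the analogues of $M$ and $Z$. The letters $C,C_i,\kappa_i$ denote positive constants.

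**Lemma 3.1.** *Let $W$ be a bounded Borel function with $\liminf_{x\to-\infty}W(x)>\theta>\limsup_{x\to\infty}W(x)$.*

(i) *If $W\ge0$ and $Q_HW\le W(\cdot-b)$, then $c(H)\le b$.*

(ii) *If $\sup W<1$, $W(x)\le0$ for large $x$, and $Q_HW\ge W(\cdot-b)$, then $c(H)\ge b$.*

**Proof.** In (i) a translate of $W$ lies above $u_0$. In (ii) a translate of $W$ lies below $u_l$ once $u_l(-\infty)>\sup W$. Iteration gives $x_s\le sb+C$ and $x_{l+s}\ge sb-C$, respectively. □

**Lemma 3.2.** *For every distribution function $H$:*

(i) *if $H(b)\ge1-p^*$, then $c(H)\le b$;*

(ii) *if $H(b-)<p_*$, then $c(H)\ge b$;*

(iii) *$c(H)\le t^{-1}\log(KM_H(t))$ for all $t>0$.*

**Proof.** Let $p^*$ be attained at $u^*\le\theta_0$, and put $W(x)=I\{x<0\}+u^*I\{x\ge0\}$. For $x\ge b$ we have $Q_HW(x)\le p^*+(1-p^*)g(u^*)=u^*$, so Lemma 3.1 gives (i). For (ii), choose $\theta$ with $H(b-)<1-\theta/g(\theta)$. Then $u_1(x)=g(\theta)(1-H(x))\ge\theta$ for $x<b$, so $c(H)\ge x_1\ge b$. For (iii), use $W(x)=\min(1,e^{-tx})$. □

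Until the end of the proof of Theorem 1.1 we assume Condition A, and we translate $X$ so that $c(F)=0$. We use the existence of a travelling wave with speed $c(F)$, proved by Weinberger (1982) for monostable $g$ and by Coutinho and Fernandez (2004) for bistable $g$ and arbitrary $F$. That is, there is a nonincreasing $U$ with

$$U=F*V,\qquad V=g(U),\qquad U(-\infty)=1,\quad U(\infty)=0.\tag{3.1}$$

It is continuous because $F$ has a density. Put

$$a=g'(U),\qquad Lh=F*(ah).$$

For $\mu\ge0$ let $m_\mu(x)=\min(1,e^{-\mu x})$, and note that $m_\mu(x-y)\le m_\mu(x)\max(1,e^{\mu y})$. Let $\mathcal B_\mu$ be the Banach space of continuous $h$ with $\|h\|=\sup|h|/m_\mu<\infty$. With $\Delta_th=(h(\cdot+t)-h)/t$, put

$$\|h\|_1=\|h\|+\sup_{0<|t|\le1}\|\Delta_th\|.$$

**Lemma 3.3.** *Assume that $M(\mu)<\infty$ and $U\in\mathcal B_\mu$. (This always holds for $\mu=0$.)*

(i) *$U$ is continuously differentiable, and $w=-U'$ satisfies $Lw=w$ and $\|w\|_1<\infty$. Moreover $\sup_{0<|t|\le1}\int|\Delta_tV'|\,dx<\infty$, and*

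$$\|h\|_1\le C(\|h\|+\|h-Lh\|_1),\qquad h\in\mathcal B_\mu.\tag{3.2}$$

(ii) *We have $0<F(0)<1$, $0<U<1$, $a>0$ and $w>0$. If a bounded continuous $h\ge0$ satisfies $h\ge Lh$ and has a zero, then $h\equiv0$.*

**Proof.** (i) Write $f=f_1+f_2$, where $f_1$ is smooth with compact support and $K\int|f_2(y)|\max(1,e^{\mu y})\,dy\le1/2$. From

$$\Delta_tU=(\Delta_tf_1)*V+f_2*\Delta_tV$$

we get $\|\Delta_tU\|\le C+\|\Delta_tU\|/2$. Hence $\|U\|_1<\infty$, and $U$ and $a$ are Lipschitz. Differentiating (3.1) gives $w=f*(aw)$ a.e. The right side is continuous, so $U\in C^1$ and $w\in\mathcal B_\mu$.

If $\rho=h-Lh$, then

$$\Delta_th=\Delta_t\rho+(\Delta_tf_1)*(ah)+f_2*\{a(\cdot+t)\Delta_th+h\Delta_ta\}.$$

So $\|\Delta_th\|\le\|\Delta_t\rho\|+C\|h\|+\|\Delta_th\|/2$. This proves (3.2) and, with $h=w$, that $\|w\|_1<\infty$. Since $\int w\,dx=1$, the same estimate in $L^1(dx)$ bounds $\int|\Delta_tw|\,dx$. As $V'=-aw$, it also bounds $\int|\Delta_tV'|\,dx$.

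(ii) If $F(0)=0$, Lemma 3.2(ii) gives $c(F)>0$. If $F(0)=1$, then $M(t)\to0$ as $t\to\infty$, and Lemma 3.2(iii) gives $c(F)<0$. Thus the support $S$ of $F$ has positive measure in both half-lines. By Steinhaus' theorem $S+S$ contains an interval in each half-line, so $S$ generates $\mathbb R$ as an additive semigroup.

Consequently a set $D$ with $D-S\subset D$ is empty or equal to $\mathbb R$. By (3.1) this applies to the zero sets of $U$ and $1-U$, so $0<U<1$ and $a>0$. It then applies to the zero sets of $h$ and $w$. □

The fast decay of pushed waves is known in related settings (cf. Rothe, 1981; Wu et al., 2024). We prove the form that we need, using a recursion of Weinberger (1982).

**Lemma 3.4.** *In the pushed case, $U$ can be chosen in $\mathcal B_\tau$.*

**Proof.** Here $R_0M(\tau)<1$. Choose $R>R_0$ and $\varepsilon_0>0$ with $q=RM(\tau)e^{\tau\varepsilon_0}<1$, and take $\theta$ so small that $g(u)\le Ru$ on $[0,\theta]$. For $0<\varepsilon<\varepsilon_0$ let $Q^\varepsilon v=(Q_Fv)(\cdot-\varepsilon)$ and

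$$v_0=u_0,\qquad v_{s+1}=\max(u_0,Q^\varepsilon v_s),\qquad z_s=\sup\{x:v_s(x)\ge\theta\}\ge0.$$

The functions $v_s$ are nonincreasing in $x$ and nondecreasing in $s$, and each of them is $O(e^{-\tau x})$. We have $z_s\ge x_s+s\varepsilon\to\infty$. Comparison with a translate of a solution of (3.1) gives $z_s\le s\varepsilon+C$.

Let $A=\max\{1,\sup_xe^{\tau(x-z_s)}v_s(x)\}$. Then $g(v_s(x))\le RAe^{-\tau(x-z_s)}$ for all $x$. For $x>z_s$ it follows that

$$v_s(x)\le Q^\varepsilon v_s(x)\le qAe^{-\tau(x-z_s)}.$$

Hence $A\le\max(1,qA)$, so $A=1$ and $v_s\le m_\tau(\cdot-z_s)$.

In particular $\int_0^\infty v_s\,dx\le s\varepsilon+C$. So there is an $s$ with $z_s>1/\varepsilon$ and $\int_0^\infty(v_{s+1}-v_s)\,dx\le2\varepsilon$. The function $U_\varepsilon=v_s(\cdot+z_s)$ satisfies

$$u_0\le U_\varepsilon\le m_\tau,\qquad\int_{-1/\varepsilon}^\infty|Q^\varepsilon U_\varepsilon-U_\varepsilon|\,dx\le2\varepsilon.$$

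By Helly's theorem, along a sequence $\varepsilon\to0$ it converges to a nonincreasing $U$ with $U=Q_FU$ a.e. We take the continuous version $Q_FU$. Its limit at $-\infty$ is a fixed point of $g$ in $[\theta,1]$, and so equals 1. □

In Lemmas 3.5–3.7, either $g$ is bistable and $\mu=0$, or the invasion is pushed, $U$ is given by Lemma 3.4, and $\lambda<\mu\le\tau$. In both cases

$$U\in\mathcal B_\mu,\qquad R_0M(\mu)<1.\tag{3.3}$$

We write $m=m_\mu$.

**Lemma 3.5.** (i) *If $h$ is bounded and continuous, $h^-=\max(-h,0)\in\mathcal B_\mu$ and $h\ge Lh$, then $h$ is a multiple of $w$.*

(ii) *The range of $I-L$ in $\mathcal B_\mu$ is the kernel of a unique bounded functional $\Psi$ with $\Psi(w)=1$. This functional is integration against a positive measure, and $\Psi(\rho)>0$ if $\rho\ge0$, $\rho\not\equiv0$.*

**Proof.** Let $0\le\chi\le1$ be continuous, equal to 1 on $[-A,A]$, with compact support $\Omega$. Put $L_1h=L(\chi h)$ and $L_0=L-L_1$. Both operators are positive. The operator $L_1$ is compact: this follows from the Arzelà–Ascoli theorem after approximating $f$ by continuous functions of compact support.

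Let $a_-=\sup_{x<-A}a(x)$ and $a_+=\sup_{x>A}a(x)$. Then

$$\frac{L_0m(x)}{m(x)}\le\begin{cases}a_-+a_+F(-A),&x\le0,\\ a_+M(\mu)+a_-E\left(e^{\mu X}I\{X>A\}\right),&x\ge0.\end{cases}$$

As $A\to\infty$ these bounds tend to $g'(1)$ and $R_0M(\mu)$. We fix $A$ so large that $\|L_0\|<1$. Then $I-L$ is a Fredholm operator of index zero.

(i) Subtracting $(\min_\Omega h/w)w$, we may assume that $h\ge0$ on $\Omega$ and that $h$ has a zero there. Then $h\ge L_0h$, so $h^-\le L_0h^-$, and therefore $h^-=0$. Lemma 3.3(ii) gives $h\equiv0$.

(ii) By (i) the kernel of $I-L$ is spanned by $w$, so the range is the kernel of a bounded functional $\Psi\ne0$. Again by (i), $\Psi$ does not vanish on the convex set $\{\rho\ge0,\ \rho\not\equiv0\}$. It therefore has constant sign there, and we normalize it by $\Psi(w)=1$.

From $\Psi=\Psi L$ we get $\Psi=\sum_{j\ge0}\Psi L_1L_0^j$. By the Riesz theorem $\Psi L_1$ is a finite positive measure on $\Omega$. Since $L_0$ is a positive integral operator, $\Psi$ is a positive measure as well. □

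We define

$$\phi(y)=\Psi(V(\cdot-y)-U).\tag{3.4}$$

This function is continuous, strictly increasing, bounded from below, and $O(\max(1,e^{\mu y}))$. If $M_H(\mu)<\infty$, Fubini's theorem gives $\int\phi\,dH=\Psi(H*V-U)$. In particular $E\phi(X)=0$. In the pushed case $\phi$ does not depend on $\mu$, since the restriction of $\Psi$ to $\mathcal B_\tau$ is the functional obtained for $\mu=\tau$.

**Lemma 3.6.** *With $\phi$ given by* (3.4), *relation* (1.3) *holds in the bistable case and* (1.5) *holds in the pushed case.*

**Proof.** Let $\delta=\sup|H-F|$ in the first case and $\delta=d_\mu(H,F)$ in the second. We assume that $\delta>0$ is small. Put

$$r=(H-F)*V,\qquad\beta=\sup\{\|(H-F)*h\|:\|h\|_1\le1\}.$$

For a bounded Lipschitz $h$, if $h'$ or $H-F$ is integrable, integration by parts gives

$$(H-F)*h(x)=\int(H(y)-F(y))\,h'(x-y)\,dy.\tag{3.5}$$

Applying this to $V$ and $\Delta_tV$ and using Lemma 3.3(i), we get $\|r\|_1\le C\delta$ in both cases. In the pushed case (3.5) also gives $\beta\le\delta$. In the bistable case $\beta$ is the bounded Lipschitz distance, which metrizes weak convergence, so $\beta\to0$ as $\delta\to0$. Also $|M_H(\mu)-M(\mu)|\le\mu\delta$, and hence $H*m\le Cm$. It suffices to prove

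$$|c(H)-\Psi(r)|\le C\delta(\delta+\beta).\tag{3.6}$$

By Lemma 3.5, the open mapping theorem and (3.2), there are $h_1,h_2$ with

$$(I-L)h_1=r-\Psi(r)w,\qquad (I-L)h_2=m-\Psi(m)w,$$

$\|h_1\|_1\le C\delta$ and $\|h_2\|_1\le C$. For $|\varepsilon|\le\delta$ put

$$h=h_1+\varepsilon h_2,\qquad W=U+h,\qquad b=\Psi(r)+\varepsilon\Psi(m).$$

We have $g(W)=V+ah+O(\delta^2m)$ and $\|ah\|_1\le C\delta$. Therefore

$$Q_HW=U+r+Lh+O(\delta(\delta+\beta)m).$$

Since $b=O(\delta)$ and $\|w\|_1<\infty$, we also have $W(\cdot-b)=U+bw+h+O(\delta^2m)$. Subtracting,

$$W(\cdot-b)-Q_HW=\varepsilon m+O(\delta(\delta+\beta)m).$$

Take $\varepsilon=\pm C_1\delta(\delta+\beta)$, with $C_1$ so large that the error term is at most $|\varepsilon|m/2$ in absolute value. It remains to check the hypotheses of Lemma 3.1. The conditions involving $\theta$ hold because $W=U+O(\delta)$. By (3.3), $q=R_0M_H(\mu)e^{-\mu b}<1$ for small $\delta$.

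Let $\varepsilon>0$. Since $g(u)\ge-R_0u^-$, we have $W^-(\cdot-b)\le R_0H*W^-$. The finite number $A=\sup_xe^{\mu x}W^-(x)$ thus satisfies $A\le qA$. Hence $W\ge0$ and $c(H)\le b$.

Let $\varepsilon<0$, so that

$$W(\cdot-b)\le Q_HW-|\varepsilon|m/2.\tag{3.7}$$

Then $\sup W\le g(\sup W)$, which forces $W\le1$. Using (3.7) once more, together with $\limsup_{x\to\infty}W(x)<\theta$, we get $\sup W<1$.

Put $\omega=\limsup_{x\to\infty}e^{\mu x}W(x)$ and apply Fatou's lemma to (3.7). In the pushed case we obtain $\omega\le q\omega-e^{-\mu b}|\varepsilon|/2$. In the bistable case we obtain $\omega\le g(\omega)-|\varepsilon|/2$, where $\omega\le C\delta<\theta_0$. In both cases $\omega<0$, so $c(H)\ge b$. This proves (3.6). □

**Lemma 3.7.** *In the pushed case* (1.4) *holds.*

**Proof.** Let $k=\sum_{j\ge0}R_0^jF^{*j}*V$. By (3.3), $k$ is continuous, $k(x)\le Ce^{-\mu x}$, and $k-R_0F*k=V$.

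The measure $R_0e^{\lambda y}dF(y)$ is a probability with a density and with negative mean. The function $e^{\lambda x}V(x)$ is continuous and decays exponentially at both ends. By the renewal theorem on the line (Feller, 1971, Section XI.9), $e^{\lambda x}k(x)\to\kappa_0\in(0,\infty)$ as $x\to-\infty$.

For $y\ge0$ put $k_y=e^{-\lambda y}k(\cdot-y)$ and $V_y=e^{-\lambda y}V(\cdot-y)$. Then $k_y(x)\le Ce^{-\lambda x}$, and $k_y(x)\to\kappa_0e^{-\lambda x}$ as $y\to\infty$.

Let $0\le\zeta\le1$ be continuous, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Since $\zeta k_y\in\mathcal B_\mu$,

$$\Psi(V_y)=\Psi(\rho_y),\qquad\text{where }\rho_y=V_y-(I-L)(\zeta k_y).$$

The functions $\rho_y$ are uniformly bounded, and on $[0,\infty)$ they equal $F*\{(a\zeta-R_0)k_y\}$. As $|a-R_0|\le CU$, we have $|a\zeta-R_0|k_y\le Ce^{-\mu x}$ on the whole line. Thus $|\rho_y|\le Cm$.

Put $h_0(x)=\kappa_0\zeta(x)e^{-\lambda x}$. Dominated convergence shows that $\rho=-(I-L)h_0$ belongs to $\mathcal B_\mu$ and that

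$$\lim_{y\to\infty}e^{-\lambda y}\phi(y)=\lim_{y\to\infty}\Psi(V_y)=\Psi(\rho)\ge0.$$

If $\Psi(\rho)=0$, then $(I-L)(h_0+h)=0$ for some $h\in\mathcal B_\mu$. By Lemma 3.5(i), $h_0+h$ is then a multiple of $w$. This is impossible, because $h_0\notin\mathcal B_\mu$. □

We turn to the pulled case, where

$$R_0M(\tau)=1,\qquad M'(\tau)=0.\tag{3.8}$$

Fix $\tau<\mu<t_0$. Let $0<3\eta<\min(\tau,\mu-\tau)$ and $\nu=\tau+\eta$. Let $\mathcal E$ be the space of bounded Lipschitz functions $h$ for which there is an $\ell_h(x)=(A_hx+B_h)e^{-\tau x}$ with

$$|h-\ell_h|+|h'-\ell_h'|\le Ce^{-\nu x}\quad\text{a.e.}$$

For $x\le0$ this bound is automatic. The first step of the next proof follows the Laplace transform method of Diekmann and Kaper (1978).

**Lemma 3.8.** *In the pulled case, if $\eta$ is small enough, then $U,V\in\mathcal E$, and either $A_U>0$ or $A_U=0<B_U$. There is a $k\in\mathcal E$ with $ak\in\mathcal E$, $A_k<0$ and $k-Lk\ge m_\nu$.*

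**Proof.** *Step 1: the tail of $U$.* Choose $R<R_0$ and $b>0$ with $RP\{X\ge-b\}>1$. For large $x$, (3.1) gives $U(x)\ge RP\{X\ge-b\}U(x+b)$. Hence $\tau^*=\sup\{t:U\in\mathcal B_t\}>0$. As $V$ is monotone and $U\le V\le KU$, $\tau^*$ is the abscissa of convergence of $\hat V(z)=\int e^{zx}V(x)\,dx$.

Let $N=V-R_0U=O(U^2)$. Its transform $\hat N$ is analytic for $0<\operatorname{Re}z<2\tau^*$, and

$$\hat V(z)(1-R_0M(z))=\hat N(z),\qquad0<\operatorname{Re}z<\min(\tau^*,t_0).$$

The transform of a nonnegative function is singular at a finite abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). Since $R_0M(t)>1$ for $0<t<\tau$, we get $\tau^*\ge\tau$.

By Lemma 3.3, $U$, $U'$ and $U''$ are $O(m_t)$ a.e. for each $0<t<\tau$. As $N'=(a-R_0)U'$, the functions $N$, $N'$ and $N''$ are $O(m_{2t})$. So $\hat N(z)=O(|z|^{-2})$ on closed substrips of $0<\operatorname{Re}z<2\tau$.

Because $F$ has a density, $|R_0M(\tau+it)|<1$ for $t\ne0$. Also $M(z)\to0$ as $|\operatorname{Im}z|\to\infty$, uniformly for $\operatorname{Re}z$ near $\tau$. For small $\eta$, the only zero of $1-R_0M$ in $|\operatorname{Re}z-\tau|\le3\eta$ is therefore the double zero $\tau$.

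We invert $\hat V$ on $\operatorname{Re}z=\tau-\eta$ and move the line to $\operatorname{Re}z=\tau+3\eta$. The residue at $\tau$ gives

$$U=(V-N)/R_0=\ell_U+O(e^{-(\tau+3\eta)x}).$$

For $x\ge0$ we have $(U-\ell_U)''=O(e^{-(\tau-\eta)x})$. Taylor's formula with step $e^{-2\eta x}$ then gives $(U-\ell_U)'=O(e^{-\nu x})$. Thus $U\in\mathcal E$ and $V=R_0U+N\in\mathcal E$.

Since $a-R_0$ and $a'$ are $O(m_{\tau-\eta})$, $h\in\mathcal E$ implies $ah\in\mathcal E$ with $\ell_{ah}=R_0\ell_h$. By (3.8) it also implies $Lh\in\mathcal E$ with $\ell_{Lh}=\ell_h$.

*Step 2: two subsolutions.* Let $\Gamma(x)=(e^{-\eta x}-1+\eta x)I\{x>0\}$, which is convex. Let $Y$ have distribution $R_0e^{\tau y}dF(y)$, so that $EY=0$. For $x,y\ge0$ we have $\Gamma(x+y)-\Gamma(x)-y\Gamma'(x)=e^{-\eta x}\Gamma(y)$. By convexity,

$$E\Gamma(x\pm Y)\ge\Gamma(x)+\kappa_1e^{-\eta x},\qquad x\ge0.$$

Replacing $U$ by a translate, we may assume that $|a(x)/R_0-1|\le\varepsilon_0e^{-2\eta x}$ for $x\ge0$, with $\varepsilon_0$ as small as we wish. Then $|a/R_0-1|\Gamma\le\varepsilon_0e^{-\eta x}$ on the whole line.

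Put $j(x)=e^{-\tau x}\Gamma(x)$, $j^*(x)=e^{\tau x}\Gamma(x)$ and $L^*h(x)=a(x)Eh(x+X)$. For $x\ge0$,

$$e^{\tau x}(Lj-j)(x)\ge(\kappa_1-\varepsilon_0Ee^{\eta Y})e^{-\eta x},$$

$$e^{-\tau x}(L^*j^*-j^*)(x)\ge(\kappa_1-\varepsilon_0-\varepsilon_0\kappa_1)e^{-\eta x}.$$

We choose $\varepsilon_0$ so that both constants are positive. For $x<0$ both differences are trivially nonnegative.

If $\ell_U\equiv0$, then $\int j^*w\,dx<\infty$, and

$$\int j^*w\,dx=\int j^*Lw\,dx=\int(L^*j^*)w\,dx>\int j^*w\,dx,$$

a contradiction. As $U>0$, it follows that $A_U>0$ or $A_U=0<B_U$.

*Step 3: the function $k$.* The function $(I-L)m_\nu$ is $O(m_\nu)$ and tends to $1-g'(1)>0$ at $-\infty$. So it exceeds a positive constant on some half-line $(-\infty,-A]$.

Since $F(0)>0$ and $a>0$, for large $l$ the nonnegative continuous function $L^lj-j=\sum_{i<l}L^i(Lj-j)$ is positive on $[-A,0]$. By Step 2 it is then at least $\kappa_2m_\nu$ on $[-A,\infty)$. Hence

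$$k=C_1m_\nu-C_2\sum_{0\le i<l}L^ij$$

satisfies $k-Lk\ge m_\nu$ for suitable $C_1,C_2$. Finally $m_\nu,j\in\mathcal E$, so $k\in\mathcal E$ and $A_k=-C_2l\eta<0$. □

**Lemma 3.9.** *In the pulled case let $\delta=d_\mu(H,F)$ and $\phi(y)=(R_0e^{\tau y}-1)/\tau$. If $\delta$ is small, then*

$$0\le c(H)-c_0(H)\le C\delta^2,\qquad c_0(H)=\int\phi\,dH+O(\delta^2).$$

**Proof.** *Step 1: reduction.* Near $\tau$, the difference $M_H-M$ and its first two derivatives are $O(\delta)$, and $Z''(\tau)>0$. So $Z_H$ has a critical point $\tau_H=\tau+O(\delta)$. It is a global minimum, since $t^2Z_H'(t)$ is nondecreasing. Therefore

$$c_0(H)=Z_H(\tau)+O(\delta^2)=\int\phi\,dH+O(\delta^2).$$

By (1.2), only the upper bound for $c(H)$ remains.

Let $T(y)=(\tau_H/\tau)(y-c_0(H))$, and let $\tilde H$ and $\tilde F$ be the images of $H$ and $F$ under $T$. Then $c(\tilde H)=T(c(H))$, and $\tilde H$ satisfies (3.8). A change of variables gives $d_\nu(\tilde H,\tilde F)\le C\delta$. Also

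$$d_\nu(\tilde F,F)\le E\{|T(X)-X|\max(1,e^{\nu X},e^{\nu T(X)})\}\le C\delta.$$

Replacing $H$ by $\tilde H$, it is enough to prove $c(H)\le C\delta^2$ when $H$ satisfies (3.8) and $d_\nu(H,F)\le C\delta$.

*Step 2: a stationary supersolution.* Now $(H-F)*\ell_h=0$ for every $h\in\mathcal E$. Formula (3.5) is valid also for $h-\ell_h$, because $M_H(\nu)$ and $M(\nu)$ are finite. Applying it to $h$ and to $h-\ell_h$, we obtain $(H-F)*h=O(\delta m_\nu)$.

We use this for $h=V$ and $h=ak$. Put $W_0=U+\varepsilon k$ with $\varepsilon=C_1\delta$. Since $k^2=O(m_\nu)$, for large $C_1$ and small $\delta$ we get

$$Q_HW_0=U+\varepsilon Lk+O((\delta+\varepsilon\delta+\varepsilon^2)m_\nu)\le W_0-\varepsilon m_\nu/2.\tag{3.9}$$

Suppose that $A_U>0$. The expansions of $U$ and $k$ show that $W_0>0$ on a right half-line which does not depend on small $\varepsilon$. On the rest of the line $U$ is bounded away from zero, so $W_0>0$ there too. Lemma 3.1 gives $c(H)\le0$.

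*Step 3: the case $A_U=0$.* Here $W_0$ becomes negative far to the right, and we correct its tail. Let $B=B_U+\varepsilon B_k$ and $t=-\varepsilon A_k/B$, so that $0<t\le C\varepsilon$. Put

$$J(x)=Be^{-\tau x}(e^{-tx}-1+tx)I\{x>0\},\qquad W=W_0+J.$$

Then $0\le J\le C\varepsilon^2m_{\tau-\eta}$. For $x\ge0$, the function $W(x)-Be^{-(\tau+t)x}$ and its derivative are $O(e^{-\nu x})$, uniformly in small $\varepsilon$. As in Step 2, $W>0$. Moreover $-W'\ge\kappa_3m_{\tau+t}-Cm_\nu$ a.e. on the whole line, so

$$W(\cdot-b)-W\ge b(\kappa_3m_{\tau+t}-Cm_\nu),\qquad0\le b\le1.\tag{3.10}$$

Next,

$$g(W)-g(W_0)\le R_0J+C(|W_0|+J)J\le R_0J+C\varepsilon^2m_\nu.$$

Removing the indicator from $J$ can only increase it. Hence, for $x\ge0$, (3.8) for $H$ gives

$$R_0H*J(x)-J(x)\le B(R_0M_H(\tau+t)-1)e^{-(\tau+t)x}\le C\varepsilon^2m_{\tau+t}(x).$$

For $x<0$ the last bound holds because $J\le C\varepsilon^2$. Combining these estimates with (3.9), we obtain

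$$Q_HW\le W-\varepsilon m_\nu/2+C\varepsilon^2m_{\tau+t}.$$

By (3.10), $Q_HW\le W(\cdot-b)$ for $b=C_2\varepsilon^2$, if $C_2$ is large and $\delta$ is small. Lemma 3.1 gives $c(H)\le C\delta^2$. □

**Proof of Theorem 1.1.** The bistable case follows from (3.4) and Lemma 3.6. The pushed case with $\mu\le\tau$ follows from Lemmas 3.6 and 3.7, and larger $\mu$ are covered because $d_\mu$ increases with $\mu$. The pulled case is Lemma 3.9. Undoing the translation of $X$ changes $d_\mu$ and $\kappa$ only by bounded factors. □

**Proof of Theorem 1.2.** In the bistable case $\sup|F_n-F|$ tends to zero a.s. and is $O_P(n^{-1/2})$. Since $\phi$ is bounded, (1.3) gives consistency and

$$\hat c_n-c(F)=\frac1n\sum_{1\le i\le n}\phi(X_i)+o_P(n^{-1/2}).\tag{3.11}$$

In the monostable case $d_\mu(F_n,F)\to0$ a.s., by the strong law of large numbers in $L^1$. This gives consistency.

Let $1\le p\le2$ with $p\lambda<t_0$, and choose $\mu>\lambda$ with $p\mu<t_0$. With $q=\min(F,1-F)$ we have

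$$E|F_n(y)-F(y)|\le\min\{2q(y),(q(y)/n)^{1/2}\}\le2q^{1/p}(y)\,n^{1/p-1}.\tag{3.12}$$

By Condition A, $\int q^{1/p}(y)\max(1,e^{\mu y})\,dy<\infty$. Hence (1.5) yields

$$\hat c_n-c(F)=\frac1n\sum_{1\le i\le n}\phi(X_i)+O_P(n^{2/p-2}).\tag{3.13}$$

By (1.4), $E\phi^2(X)<\infty$ exactly when (1.6) holds. In that case $p=3/2$ gives (3.11).

Now (1.7) follows from (3.11), and $\sigma^2>0$ because $\phi$ is strictly increasing. For a bounded $h$ with $Eh(X)=0$, Theorem 1.1 shows that the derivative of $c$ along $dH_t=(1+th)\,dF$ at $t=0$ is $E\phi(X)h(X)$. Thus $\phi$ is the efficient influence function, and (3.11) gives efficiency (van der Vaart, 1998, Lemma 25.23).

Finally, suppose that (1.6) fails and that $n^{1/2}(\hat c_n-c(F))$ is bounded in probability. Put $\alpha=t_0/\lambda\in(1,2]$.

If $\alpha=2$, then (3.13) shows that $n^{-1/2}\sum\phi(X_i)$ is bounded in probability. This forces $E\phi^2(X)<\infty$, a contradiction.

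If $\alpha<2$, take $p$ close to $\alpha$ in (3.13). Then $n^{-1/r}\sum\phi(X_i)$ is bounded in probability for some $r>\alpha$. Symmetrization and Lévy's inequality give $P\{\phi(X)>x\}=O(x^{-r})$. By (1.4) this implies $t_0\ge r\lambda$, again a contradiction. □

**Proof of Theorem 1.3.** The variable $\phi(X)$ is centered and bounded from below. By (1.4), $nP\{\phi(X)>\kappa b_nx\}\to x^{-\alpha}$ for $x>0$. Hence $\sum\phi(X_i)/(\kappa b_n)\xrightarrow{\mathscr D}\xi_\alpha$ (Feller, 1971, Section XVII.5). Here $t_0=\alpha\lambda$ and $b_n=n^{1/\alpha+o(1)}$. For $p<\alpha$ close to $\alpha$, the remainder in (3.13) is therefore $o_P(b_n/n)$. □

**Proof of Theorem 1.4.** We write $P_H$ for the law of a sample of size $n$ from $H$.

(i) Let $\phi_n=\min(\phi,\log n)$, and let $h_n$ be $\phi_n$ standardized to have mean 0 and variance 1 under $F$. Then $\sup|h_n|=O(\log n)$. Since $E\phi(X)=0$ and $\phi\phi_n\ge\phi_n^2$,

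$$E\phi(X)h_n(X)\ge(E\phi_n^2(X))^{1/2}\to\infty.$$

For large $n$ put $dH_n=(1+n^{-1/2}h_n)\,dF$. Then $d_\mu(H_n,F)=O(n^{-1/2}\log n)$, and (1.5) gives $n^{1/2}(c(H_n)-c(F))\to\infty$.

The likelihood ratio has second moment $(1+1/n)^n\le e$, so $P_{H_n}(D)\le(eP_F(D))^{1/2}$ for every event $D$. An estimator within $O_P(n^{-1/2})$ of $c(F)$ under $F$ is therefore within $O_P(n^{-1/2})$ of $c(F)$ under $H_n$. So it is not within $O_P(n^{-1/2})$ of $c(H_n)$.

(ii) Let $H_n$ be the law of $X$ given $e^{\lambda X}\le b_n$. For $n\ge2$ we have $P_{H_n}\le4P_F$ and

$$|H_n-F|\le\min(q,1/n)\le q^{1/p}n^{1/p-1}.$$

As in the proof of Theorem 1.3, $d_\mu^2(H_n,F)=o(b_n/n)$ for a suitable $\mu$. By (1.4), $\int\phi\,dH_n\le-(\kappa+o(1))b_n/n$. Thus $c(F)-c(H_n)\ge(\kappa+o(1))b_n/n$, and we conclude as in (i). □

**Proof of Theorem 2.1.** Unconditionally, $\sup|F_n^*-F|=O_P(n^{-1/2})$, $EF_n^*(y)=F(y)$ and $\operatorname{var}F_n^*(y)\le2q(y)/n$. So (3.12) holds for $F_n^*$ up to a constant factor, and (3.11) holds for $\hat c_n^*$ and the bootstrap sample. Subtracting the two expansions gives

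$$n^{1/2}(\hat c_n^*-\hat c_n)=n^{1/2}\int\phi\,d(F_n^*-F_n)+o_P(1).$$

By the bootstrap central limit theorem for means (Bickel and Freedman, 1981), the conditional law of the first term on the right tends a.s. to $N(0,\sigma^2)$. The result follows from (1.7) and the continuity of the limit. □

**Proof of Theorem 2.2.** If (2.2) holds, then $0<p^*<1$. Let $b$ be the least number with $F(b)\ge1-p^*$. By Lemma 3.2(i),

$$P\{\max_i X_i<c(F)\}\le F^n(b-)\le(1-p^*)^n\le\gamma.$$

If (2.2) fails, choose $p^*<p<1$ with $(1-p)^n>\gamma$. Then $p+(1-p)g(u)>u$ on $[0,1)$. For $\theta$ close to 1,

$$\Lambda(u)=pg(\theta)+(1-p)g(u)>u,\qquad0\le u\le\theta.$$

Indeed, fix $\theta_0<\theta_1<1$. On $[0,\theta_1]$ the inequality follows from compactness, and on $[\theta_1,\theta]$ from $\Lambda(u)\ge g(u)$. Hence some iterate $\Lambda^l(0)$ is at least $\theta$.

Let $H_0$ be uniform on $[0,1]$, and let $H_b=(1-p)H_0+pH_0(\cdot-b)$ for $b>0$. With kernel $H_b$ we have $u_s\ge\theta$ on $(-\infty,0)$ for all $s$. Therefore $u_{s+1}(b-)\ge\Lambda(u_s(b-))$, so $x_l\ge b$ and $c(H_b)\ge b/l$.

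For any finite statistic $T_n$ it follows that

$$P_{H_b}\{T_n<c(H_b)\}\ge(1-p)^nP_{H_0}\{T_n<b/l\}.$$

As $b\to\infty$ the right side tends to $(1-p)^n>\gamma$, so (2.1) fails. □

**Proof of Theorem 2.3.** For every $F$ we have $P\{\sup|F_n-F|>\varepsilon_n\}\le2\exp(-2n\varepsilon_n^2)=\gamma$ (Massart, 1990). This gives the coverage. The inclusion follows from Lemma 3.2(i) and (ii).

If $F$ has a density, then $\phi$ is bounded and monotone. So (1.3) gives $|c(H)-c(F)|\le C\sup|H-F|$ for $H$ near $F$. Every $H$ in the definition of $I_n$ satisfies $\sup|H-F|\le\varepsilon_n+\sup|F_n-F|=O_P(n^{-1/2})$, which proves the last assertion. □
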